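# Ordinal Skills in Multidimensional Matching: Identification from the Assignment Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching models with a bilinear surplus treat skills as cardinal, although most skill measures are ordinal. We ask which increasing transformations of the skills leave the equilibrium assignment unchanged when output is a sum over tasks. For positive smooth densities on bounded rectangular supports, we give a necessary and sufficient condition under which the ranks of matched workers and jobs identify the scale of every skill and the relative complementarities, without wages. With two skills and analytic densities, the condition is that workers and jobs have different copulas. With three or more interacting skills, one smooth assignment identifies the complementarities nonparametrically, which is false with two. On unrestricted supports, the identified set of scales for interacting skills has dimension at most three when there are two skills, and at most one when there are more. The Gaussian model of Lindenlaub (2017) attains the worst case.

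## 1. Introduction

When workers and jobs differ in a single attribute, every supermodular technology matches them by rank (Becker, 1973). Units of measurement are then harmless, and the assignment reveals nothing about them. With several attributes, a planner must trade off sorting in one skill against sorting in another, and units matter. The usual bilinear surplus takes a stand on them, even though the data are test scores or principal components of survey items.

Lindenlaub (2017) replaces every attribute by its normal score. Kim and Lee (2024, Figure 1) point out that the transformed and original markets may have different assignments, and they obtain different estimates on the two scales. Their observation raises a question. Exactly when does a change of scale leave the assignment unchanged? If it rarely does, the researcher need not choose a scale, because the assignment reveals it.

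We answer this question for the technology that both papers estimate, which has no between-task complementarities. There are three main results.

First, suppose that both sides have positive smooth densities on bounded boxes. A change of scale that keeps the market in this class and preserves the assignment must be affine wherever sorting in that skill is imperfect (Theorem 1). This yields an exact condition under which the joint distribution of ranks determines all marginal distributions, up to location and scale. The same argument shows that, unless some marginal is already normal on an interval, normal scores preserve the assignment if and only if workers and jobs have the same copula.

Second, with at least three interacting skills, bilinearity is unnecessary. If output is a sum of unknown supermodular task outputs $s_k(x_k,y_k)$, one smooth assignment between bounded boxes identifies all their cross-partial derivatives at matched pairs, up to a single factor (Theorem 2).

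Third, we drop the restrictions on supports and tails. The identified set of scales then has dimension at most three with two skills, and at most one with three or more (Theorem 3). Gaussian markets attain both bounds.

After a review of earlier work, Section 2 sets up the model. Sections 3, 4 and 5 present the three results, Section 6 gives a consistent estimator based on ranks, and Section 7 concludes. Appendix A contains the proofs, and Appendix B gives examples that delimit the results.

### 1.1 Related literature

The closest identification result is due to Peyré, Poon and Tron (2026). They show that one optimal transport map identifies the matrix of a bilinear surplus up to a factor when the Hessians of its potential span the symmetric matrices, and that a small perturbation achieves this condition. They also characterize the cost perturbations that preserve a map as those inducing a gradient field along it. That first-order condition is our starting point. Their identification theorem allows a full matrix but takes the scales as known. We exclude between-task terms, but our unknowns are functions, and our conditions need no perturbation of the market.

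Choo and Siow (2006) and Dupuy and Galichon (2014) identify the surplus through taste shocks with a known distribution. Fox (2010) identifies relative complementarities from many markets. Chiappori, McCann and Pass (2016) show that matching patterns leave a whole function undetermined when one side is one-dimensional. Ekeland, Heckman and Nesheim (2004) use prices, and Boerma, Ottolini and Tsyvinski (2025) infer skills from earnings. Bond and Lang (2013) document how conclusions depend on test score scales, and Cunha, Heckman and Schennach (2010) anchor these scales to adult outcomes. We use one market, with no shocks, prices or anchors. That a common copula makes the optimal map coordinatewise is known (Cuesta-Albertos, Rüschendorf and Tuero-Díaz, 1993; Alfonsi and Jourdain, 2014).

For two skills, the local form of our problem is the recalibration problem of Cooper, Russell and Samuelson (2001). Goldberg and Lychagin (2009) bound the dimension of its solution space, which amounts to Bol's bound for planar 4-webs (Blaschke and Bol, 1938). Gyotoku (2026) studies the same functional equation for independence-preserving maps. The local bound of three behind Theorem 3(i) is therefore known. Its global form, the results for three or more skills, and Theorems 1 and 2 are, to our knowledge, new. Our proofs borrow a reflection argument used by Jhaveri (2019), and an iteration in the spirit of John's (1941) study of the Dirichlet problem for the wave equation.

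## 2. Multidimensional matching with unknown scales

Let $d\ge2$. A *box* is a product of open intervals. Worker skills $x$ have a distribution $P$ with a positive density on a box $\mathcal X=\prod_k\mathcal X_k\subset\mathbb R^d$. Job requirements $y\in\mathbb R^d$ have distribution $Q$. The marginal c.d.f.s are $F_k$ and $G_k$. A match produces

$$
s(x,y)=\sum_{k=1}^d\alpha_kx_ky_k+\beta(x),\qquad \alpha_k>0. \tag{2.1}
$$

A surplus $s$ *supports* a continuous assignment $T$ if some wage function $w$ satisfies

$$
s(x,T(x))-w(x)\ \ge\ s(z,T(x))-w(z)\qquad\text{for all }x,z\in\mathcal X. \tag{2.2}
$$

If $s$ is continuous and $|s|$ is bounded by a sum of integrable functions of $x$ and of $y$, this is equivalent to $T$ maximizing total output (Villani, 2008, Theorem 5.10).

We move $\beta$ into the wage and $\alpha_k$ into the unit of $y_k$, so that $s(x,y)=x^\top y$. The equilibrium is then $T=\nabla w$ with $w$ convex. We consider markets in which the symmetric matrix $H=DT$ is continuous and positive definite. Lemma 1 below derives this property from primitives.

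Skills $j\ne k$ are *linked at $x$* if $\partial_jT_k(x)\ne0$. This means that more of skill $j$ changes how much of skill $k$ the worker's job requires. The notion does not depend on units.

A *rescaling* consists of $C^2$ functions $f_k$ on $\mathcal X_k$ and $g_k$ on $T_k(\mathcal X)$, all with positive derivatives. It *preserves the assignment* if $\sum_kf_k(x_k)g_k(y_k)$ supports $T$. Any change in the weights is included in the $g_k$. A rescaling is *trivial* if all $f_k,g_k$ are affine and $f_k'g_k'$ does not depend on $k$. Write

$$
a_k=\log f_k',\qquad b_k=\log g_k',\qquad \lambda_k(x)=a_k(x_k)+b_k(T_k(x)).
$$

**Proposition 1.** *A rescaling preserves the assignment if and only if*

$$
\big(\lambda_j(x)-\lambda_k(x)\big)H_{jk}(x)=0\qquad\text{for all }j,k\text{ and all }x\in\mathcal X. \tag{2.3}
$$

**Remark 1.** Observed wages equal $w+\beta$. Their information about the scales therefore rests on a functional form for $\beta$, such as the linear one in Kim and Lee (2024). If $\beta$ is unrestricted, or if transfers are unobserved as in marriage markets, only the assignment is informative.

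## 3. Identification of the scales

We begin with markets in which skills are bounded and every combination of skills occurs.

**Assumption 1.** *$P$ and $Q$ are supported on the closures of bounded boxes $\mathcal X$ and $\mathcal Y$. Their densities are positive and $C^1$ on these closures.*

**Lemma 1.** *Under Assumption 1, $T$ extends to a $C^1$ diffeomorphism from $\overline{\mathcal X}$ onto $\overline{\mathcal Y}$, and $H$ is positive definite on $\overline{\mathcal X}$. Moreover, $T_k(x)$ is the lower (upper) endpoint of $\mathcal Y_k$ exactly when $x_k$ is the lower (upper) endpoint of $\mathcal X_k$.*

The requirement in task $k$ faced by workers with $x_k=t$ ranges between

$$
\underline\tau_k(t)=\min_{x\in\overline{\mathcal X},\,x_k=t}T_k(x)
\qquad\text{and}\qquad
\overline\tau_k(t)=\max_{x\in\overline{\mathcal X},\,x_k=t}T_k(x).
$$

Let $I_k=\{t:\underline\tau_k(t)<\overline\tau_k(t)\}$. This open subset of $\mathcal X_k$ consists of the levels at which sorting in skill $k$ is imperfect.

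A rescaling is *regular* if all $f_k,g_k$ extend to the closed intervals as $C^2$ functions with positive derivatives. This is the relevant class for identification. Indeed, suppose that two markets satisfy Assumption 1 and generate the same joint distribution of the $2d$ ranks of a matched pair. Then $f_k=\tilde F_k^{-1}\circ F_k$ and $g_k=\tilde G_k^{-1}\circ G_k$ form a regular rescaling that preserves the assignment.

A rescaling is *steep* if all $f_k',g_k'$ tend to $+\infty$ at both endpoints. The normal scores $f_k=\Phi^{-1}\circ F_k$ and $g_k=\tilde\alpha_k\,\Phi^{-1}\circ G_k$ are steep for any weights $\tilde\alpha_k>0$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If a regular or steep rescaling preserves the assignment, then for every $k$ and every component $I$ of $I_k$, the function $f_k$ is affine on $I$ and $g_k$ is affine on $\overline\tau_k(I)$.*

*(ii) All regular rescalings that preserve the assignment are trivial if and only if each $I_k$ is dense in $\mathcal X_k$ and the graph joining the skills that are linked at some point is connected.*

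Under the condition in (ii), ranks identify every $F_k$ and $G_k$ up to location and scale. They also identify the weights on standardized skills up to a common factor, and hence the ratio of manual to cognitive complementarity. The condition fails in only two ways: some skill is perfectly sorted on a whole interval, or the skills split into groups that are matched separately.

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If $d=2$ and the densities are real-analytic on $\mathcal X$ and $\mathcal Y$, the condition in Theorem 1(ii) holds if and only if $P$ and $Q$ have different copulas.*

*(ii) Suppose that no $F_k$ agrees with a normal c.d.f. on an interval. Then, for any $d$ and any positive weights, normal scores preserve the assignment if and only if $P$ and $Q$ have the same copula.*

For these markets, the two assignments in Kim and Lee's figure agree only when the problem reduces to $d$ separate one-dimensional problems. Re-estimating the weights cannot remove the discrepancy.

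**Remark 2.** Some condition at the endpoints is needed. Example 1 in Appendix B is an analytic market that satisfies the condition in Theorem 1(ii), yet has nontrivial assignment-preserving rescalings that are neither regular nor steep. Example 4 shows that the same condition does not identify between-task weights.

## 4. Nonparametric identification with three or more skills

We now replace (2.1) by an *additive technology*

$$
s(x,y)=\sum_{k=1}^ds_k(x_k,y_k),\qquad m_k=\frac{\partial^2s_k}{\partial x_k\,\partial y_k}, \tag{4.1}
$$

where $s_k$ is $C^2$ and the complementarity $m_k$ is $C^1$ on $\overline{\mathcal X}_k\times\overline{\mathcal Y}_k$. This class is closed under regular changes of scale, so it takes no stand on units. We require the skills to interact.

**Assumption 2.** *For a dense set of $x\in\mathcal X$, the graph joining the skills that are linked at $x$ is connected.*

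If $T$ is analytic, Assumption 2 says only that the skills do not split into separately matched groups. This is necessary for identification, since the output of such a group could be multiplied by any positive constant.

**Theorem 2.** *Let $d\ge3$, and let $T$ be a $C^1$ diffeomorphism between the closures of two bounded boxes that satisfies Assumption 2. Suppose that two additive technologies $s$ and $\tilde s$ support $T$, and that every $m_k$ is positive. Then there is a constant $\kappa$ such that*

$$
\tilde m_k(x_k,T_k(x))=\kappa\,m_k(x_k,T_k(x))\qquad\text{for all }k\text{ and all }x\in\overline{\mathcal X}.
$$

A single assignment thus identifies $d$ functions of two variables, each on the whole band between $\underline\tau_k$ and $\overline\tau_k$. The proof rests on a maximum principle. The ratios $\tilde m_k/m_k$ define one function of $x$, which is constant on the boundary. Its gradient can never have exactly two nonzero coordinates, and this forces it to be constant inside.

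The theorem is false for $d=2$, where the ambiguity can be a function of two variables (Example 2). Smoothness of $T$ follows from Lemma 1 when $s$ is bilinear, so in that case bilinearity along matched pairs can be verified from the data. For other technologies, smoothness is a hypothesis on the observed assignment. Example 3 shows that every smooth additive technology with positive complementarities has markets satisfying all the hypotheses.

## 5. Unrestricted supports and the Gaussian model

We return to the bilinear surplus, let $\mathcal X$ be any box, and restrict neither $T(\mathcal X)$ nor the behavior of rescalings at the endpoints. The function $a_k'=f_k''/f_k'$ determines $f_k$ up to an affine map. By Proposition 1, the tuples $(a_k',b_k')_{k\le d}$ of assignment-preserving rescalings form a vector space. Let $r$ be its dimension. Under Assumption 2, such a tuple also determines the relative weights. Hence $r$ counts the unidentified parameters, and $r=0$ means point identification.

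**Theorem 3.** *Let $T$ be $C^\infty$ and satisfy Assumption 2.*

*(i) If $d=2$, then $r\le3$.*

*(ii) If $d\ge3$, then $r\le1$.*

*(iii) If $d\ge4$, then $r=0$ unless, at every point of $\mathcal X$,*

$$
\partial_jT_i\,\partial_lT_k=\partial_lT_i\,\partial_jT_k\qquad\text{for all distinct }i,j,k,l. \tag{5.1}
$$

Equations (5.1) are Spearman's (1927) tetrad conditions, applied to the Jacobian of the assignment instead of a correlation matrix. They can be checked in any units. A violation at one point identifies every scale on its entire range.

For centered Gaussian $P$ and $Q$, the matrix $H$ is constant and $T(x)=Hx$.

**Proposition 2.** *Consider a Gaussian market that satisfies Assumption 2. Then $r=3$ if $d=2$, and $r=1$ if $d=3$. If $d\ge4$, then $r=1$ when (5.1) holds and $r=0$ otherwise. For $d=2$, the assignment-preserving rescalings are given, up to trivial ones, by*

$$
\begin{aligned}
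a_k(x_k)&=\Big(\theta_k-\theta_j\frac{H_{kk}}{H_{12}}\Big)x_k-\theta_3H_{kk}\det(H)\,x_k^2,\\
b_k(y_k)&=\frac{\theta_j}{H_{12}}\,y_k+\theta_3H_{jj}\,y_k^2,
\end{aligned}\tag{5.2}
$$

*where $\{j,k\}=\{1,2\}$ and $\theta\in\mathbb R^3$.*

With two Gaussian skills, Assumption 2 says that the correlations on the two sides differ. Lindenlaub's model is therefore as far from identification as Theorem 3 permits.

The ambiguity matters for inequality. Take $\theta_3=0$, $\theta_1\theta_2H_{12}>0$ and $g_k=e^{b_k}/b_k'$. Integrating $\partial_k\tilde w=f_k'(x_k)g_k(T_k(x))$ gives, up to a constant,

$$
\tilde w(x)=\frac{H_{12}}{\theta_1\theta_2}\exp(\theta_1x_1+\theta_2x_2).
$$

The same sorting of workers into jobs is consistent with quadratic wages and with lognormal wages of any dispersion.

## 6. Estimation from ranks

Let Assumption 1 hold, and suppose that $n$ i.i.d. matched pairs are recorded on arbitrary increasing scales. Let $\hat\pi_n$ be the empirical distribution on $[0,1]^{2d}$ of their coordinatewise ranks divided by $n$.

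For $m\in C^1([0,1]^2)^d$, put $s_m(u,v)=\sum_k\int_0^{u_k}\int_0^{v_k}m_k$. Let $m^0$ be the true complementarities in rank units, normalized by $m_1^0(0,0)=1$. Let $\Theta\subset C^1([0,1]^2)^d$ be a compact set that contains $m^0$ and whose elements are positive and have the same normalization. The estimator $\hat m$ minimizes $L(m;\hat\pi_n)$ over $\Theta$, where

$$
L(m;\pi)=\max_{\tilde\pi}\int s_m\,d\tilde\pi-\int s_m\,d\pi
$$

and $\tilde\pi$ ranges over couplings of the worker and job marginals of $\pi$. This is the optimality gap used by Peyré, Poon and Tron (2026). It is convex in $m$.

**Proposition 3.** *(i) Under the hypotheses of Theorem 2, $\hat m_k\to m_k^0$ almost surely, uniformly over matched pairs of ranks.*

*(ii) Suppose instead that the technology is bilinear, that the condition in Theorem 1(ii) holds, and that every element of $\Theta$ has the form $m_k(u,v)=\phi_k(u)\psi_k(v)$. Then $\hat m\to m^0$ almost surely, uniformly on $[0,1]^2$.*

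In case (ii), $\int_0^u\hat m_k(t,0)\,dt$ converges to an increasing affine transformation of $F_k^{-1}(u)$. It therefore estimates the cardinal scale of skill $k$.

## 7. Conclusion

In multidimensional matching, the scale of a skill can be estimated rather than assumed. On bounded rectangular supports the assignment identifies it outside two explicit degenerate cases. With three or more interacting skills, the assignment also identifies the form of the complementarities. The Gaussian model with two skills, which is the most convenient to solve, is among the least informative about its own units.

Our analysis is limited to frictionless markets without between-task complementarities, and we have not derived convergence rates. Both extensions would be needed for formal inference on the scales in data such as those of Kim and Lee (2024).

## Appendix A. Technical proofs

We start with the standard first- and second-order conditions.

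**Lemma A.1.** *If $s=\sum_ks_k(x_k,y_k)$ with $s_k\in C^2$ supports a $C^1$ assignment $T$, then*

$$
N(x)=\operatorname{diag}\big(m_k(x_k,T_k(x))\big)\,DT(x)
$$

*is symmetric and positive semidefinite.*

*Proof.* Applying (2.2) twice gives

$$
s(z,T(x))-s(x,T(x))\le w(z)-w(x)\le s(z,T(z))-s(x,T(z)).
$$

Hence $w$ is differentiable, with $C^1$ gradient $\nabla_xs(x,T(x))$. Its Hessian is $N$ plus a diagonal matrix, so $N$ is symmetric. For $z=x+th$, the right side minus the left side equals $t^2h^\top Nh+o(t^2)$, so $N$ is positive semidefinite. ∎

**Proof of Proposition 1.** Let $E=\operatorname{diag}(e^{\lambda_k})$. Condition (2.3) says that $EH$ is symmetric, so it is necessary by Lemma A.1.

Conversely, under (2.3) we have $EH=E^{1/2}HE^{1/2}$, which is positive definite. Write $f=(f_k)$, $g=(g_k)$ and $D=\operatorname{diag}(f_k')$. The Jacobian of $g\circ T\circ f^{-1}$ is $D^{-1}EHD^{-1}$, which is symmetric and positive definite. On the box $f(\mathcal X)$, this map is therefore the gradient of a convex function $\varphi$. The subgradient inequality for $\varphi$ is (2.2) with wage $\varphi\circ f$. ∎

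**Proof of Lemma 1.** We use the following theorem of Caffarelli (1992); see also Villani (2003, Theorem 4.14). Between Hölder densities that are bounded away from zero and infinity on bounded convex open sets, the optimal map for $x^\top y$ is $C^1$ in the interior, with positive definite Jacobian.

Fix a vertex of $\mathcal X$ and the corresponding vertex of $\mathcal Y$, and translate both to the origin. Change the signs of pairs $(x_k,y_k)$ so that both boxes lie in the positive orthant. These operations do not affect optimality.

Extend both densities evenly in every coordinate and renormalize. The extensions are Lipschitz and bounded away from zero on the doubled boxes, so the theorem applies to their optimal map $\hat T$. By uniqueness, $\hat T$ commutes with each coordinate reflection. Thus $\hat T_k=0$ when $x_k=0$. Since $\partial_k\hat T_k>0$, $\hat T_k$ has the sign of $x_k$. The restriction of $\hat T$ to $\mathcal X$ is then a convex gradient that pushes $P$ to $Q$, so it equals $T$.

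The doubled open boxes of all vertices cover $\overline{\mathcal X}$. This gives the $C^1$ extension, positive definiteness and the statement about endpoints. Positive definiteness on a convex set implies injectivity. The image is compact and has full $Q$-measure, so it is $\overline{\mathcal Y}$. ∎

**Proof of Theorem 1.** (i) Fix $k$ and a component $I=(t_0,t_1)$ of $I_k$. We drop the index from $\underline\tau$ and $\overline\tau$. By Lemma 1, both functions are Lipschitz and strictly increasing. They agree at $t_0$ and $t_1$, so they map $I$ onto the same interval $J$.

*Step 1. For each $t\in I$, some maximizer $\bar x$ of $T_k$ on the slice $\{x\in\overline{\mathcal X}:x_k=t\}$ satisfies*

$$
a_k'(t)+b_k'(\overline\tau(t))\,H_{kk}(\bar x)=0. \tag{A.1}
$$

The maximizers form a nonempty, closed, proper subset of the connected slice. Choose $\bar x$ in its relative boundary. Then $T_k$ is nonconstant on every neighborhood of $\bar x$ in the slice. So there are an index $j\ne k$ and points $x^n\in\mathcal X$ with $x_k^n=t$, $x^n\to\bar x$ and $H_{jk}(x^n)\ne0$. By (2.3), $\lambda_k=\lambda_j$ near each $x^n$. Differentiating in $x_k$ gives

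$$
a_k'(t)+b_k'(T_k(x^n))\,H_{kk}(x^n)=b_j'(T_j(x^n))\,H_{jk}(x^n). \tag{A.2}
$$

We claim that $H_{jk}(\bar x)=0$. If $\bar x_j\in\mathcal X_j$, this is the first-order condition for a maximum. If $\bar x_j$ is an endpoint, it holds because $T_j$ is constant on that face.

Next, $b_j'(T_j(x^n))$ is bounded. This is clear for a regular rescaling. For a steep one, $\lambda_j(x^n)=\lambda_k(x^n)$ is bounded, because $t$ and $\overline\tau(t)$ are interior points. If $\bar x_j$ were an endpoint, $T_j(\bar x)$ would be one too, and $\lambda_j(x^n)$ would tend to $+\infty$. So $\bar x_j$ and $T_j(\bar x)$ are interior, which gives the bound. Letting $n\to\infty$ in (A.2) proves (A.1).

*Step 2. There are constants $\overline c$ and $\underline c$ such that*

$$
a_k+b_k\circ\overline\tau=\overline c,\qquad a_k+b_k\circ\underline\tau=\underline c\qquad\text{on }I. \tag{A.3}
$$

Suppose that $\overline\tau$ is differentiable at $t$, and take $\bar x$ from Step 1. The function $u\mapsto\overline\tau(u)-T_k(u,\bar x_{-k})$ is nonnegative and vanishes at $t$, so $\overline\tau'(t)=H_{kk}(\bar x)$. By (A.1), the locally Lipschitz function $a_k+b_k\circ\overline\tau$ has zero derivative almost everywhere, and hence is constant. The same argument applies to minimizers.

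*Step 3. The functions $a_k$ and $b_k$ are constant on $I$ and $J$.*

For a steep rescaling, (A.3) prevents $t_0$ and $t_1$ from being endpoints of $\mathcal X_k$. In both cases, then, $a_k$ and $b_k$ are continuous on $\overline I$ and $\overline J$. Letting $t\to t_1$ in (A.3) gives $\overline c=\underline c$. Hence $b_k\circ\sigma=b_k$ on $J$, where $\sigma=\overline\tau\circ\underline\tau^{-1}$.

The map $\sigma$ is an increasing homeomorphism of $J$ with $\sigma(y)>y$. Every orbit therefore converges to the right endpoint of $J$. By continuity, $b_k$ is constant on $J$. By (A.3), $a_k$ is constant on $I$.

(ii) Suppose that each $I_k$ is dense. By (i), $f_k''$ and $g_k''$ vanish on dense sets, so all $f_k,g_k$ are affine and every $\lambda_k$ is constant. If the graph is connected, (2.3) makes these constants equal.

Conversely, suppose that $I_k$ misses an open interval $K\subset\mathcal X_k$. Then $H_{jk}(x)=0$ for $j\ne k$ and $x_k\in K$. Let $a_k$ be a nonzero smooth function supported in $K$, and let all other $a_j$ and all $b_j$ vanish. Then (2.3) holds. If the graph is disconnected, take $a_k=1$ for $k$ in one component and all other functions zero. Both rescalings are regular and nontrivial. ∎

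**Proof of Corollary 1.** First, $H$ is diagonal everywhere if and only if the copulas agree. If $H$ is diagonal, $T$ acts by increasing maps of single coordinates, which preserve the copula. If the copulas agree, $(G_k^{-1}\circ F_k)_k$ is a convex gradient that pushes $P$ to $Q$, so it equals $T$.

(i) The potential solves the elliptic equation $\det D^2w=p/q(\nabla w)$, where $p$ and $q$ are the densities. Smooth solutions of analytic elliptic equations are analytic (Morrey, 1958), and $w$ is smooth by Caffarelli's theorem and Schauder estimates. So $H_{12}$ either vanishes identically or is nonzero on a dense set. The condition in Theorem 1(ii) fails in the first case and holds in the second.

(ii) No $f_k$ is affine on an interval. If the assignment is preserved, Theorem 1(i) implies that every $I_k$ is empty, so $H$ is diagonal. Conversely, a diagonal $H$ satisfies (2.3). ∎

**Proof of Theorem 2.** *Step 1. Faces are matched with faces.* By Lemma A.1 and continuity, $N$ is symmetric and positive semidefinite on $\overline{\mathcal X}$. It is invertible, hence positive definite. So $(DT)^{-1}=N^{-1}\operatorname{diag}(m_k)$ has a positive diagonal, and the $k$th coordinate of $T^{-1}$ is strictly increasing in $y_k$. If $x_k$ were minimal and $T_k(x)$ were not, lowering $y_k$ would lower $x_k$ further, which is impossible. The same holds at upper endpoints.

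*Step 2. A common ratio.* Put $\mu_k=\tilde m_k/m_k$. Along the assignment, Lemma A.1 gives

$$
m_k\,\partial_jT_k=m_j\,\partial_kT_j,\qquad \tilde m_k\,\partial_jT_k=\tilde m_j\,\partial_kT_j. \tag{A.4}
$$

Thus $\mu_j=\mu_k$ wherever $j$ and $k$ are linked. By Assumption 2 and continuity, the $C^1$ function

$$
\ell(x)=\mu_k(x_k,T_k(x))
$$

does not depend on $k$. By Step 1, it is constant on each face of $\overline{\mathcal X}$. The boundary is connected, so $\ell$ takes a single value $\kappa$ on it.

*Step 3. The maximum principle.* Suppose that $\ell>\kappa$ somewhere; the case $\ell<\kappa$ is symmetric. For small $\varepsilon>0$, the function $\ell(x)-\varepsilon(x_1+x_2)$ attains its maximum at an interior point. At that point,

$$
\partial_1\ell=\partial_2\ell=\varepsilon,\qquad\partial_3\ell=0.
$$

Let $\nu_k=\partial\mu_k/\partial y_k$. For all $j\ne k$ we have $\partial_j\ell=\nu_k\,\partial_jT_k$. From $\nu_3\,\partial_1T_3=\varepsilon$ we get $\partial_1T_3\ne0$, and then $\partial_3T_1\ne0$ by (A.4). From $\nu_1\,\partial_2T_1=\varepsilon$ we get $\nu_1\ne0$. Therefore $\partial_3\ell=\nu_1\,\partial_3T_1\ne0$, a contradiction. Hence $\ell\equiv\kappa$. ∎

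**Proof of Theorem 3.** By Assumption 2 and continuity, (2.3) says that all $\lambda_k$ equal one function $\ell$. With $e_k$ the $k$th unit vector,

$$
\nabla\ell(x)=a_k'(x_k)\,e_k+b_k'(T_k(x))\,H(x)e_k\qquad\text{for every }k. \tag{A.5}
$$

Let $\mathcal X^\circ$ be the dense open set on which the graph is connected. There, $e_k$ and $He_k$ are linearly independent for every $k$. We record two consequences of (A.5).

(a) If $\ell$ is constant on an open set, all $a_k'(x_k)$ and $b_k'(T_k(x))$ vanish on that set. This holds on its intersection with $\mathcal X^\circ$ and extends by continuity.

(b) If $\nabla\ell(x)\ne0$, at most one of the numbers $a_k'(x_k)$ vanishes, and at most one of the numbers $b_k'(T_k(x))$ does. Otherwise $\nabla\ell(x)$ would be a multiple of two different columns of $H$, or of two different unit vectors.

*Step 1. If $\ell$ is constant on a nonempty box $B\subset\mathcal X$, it is constant on $\mathcal X$.*

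Write $B=B_1\times B_{-1}$, and enlarge $B_1$ to the maximal interval with this property. Suppose that $B_1$ has an endpoint $t\in\mathcal X_1$, and fix $x^0\in\{t\}\times B_{-1}$.

By (a) and continuity, $b_2'\circ T_2=0$ on $\{t\}\times B_{-1}$. Since $H_{22}>0$, the function $b_2'$ vanishes on a neighborhood of $T_2(x^0)$. Also, $a_2'=0$ on $B_2$. So $\ell=\lambda_2$ is constant near $x^0$, and (a) shows that $a_1'=0$ on an open interval $\tilde B_1\supset B_1\cup\{t\}$.

On $\tilde B_1\times B_{-1}$, both $a_1'$ and $a_2'$ vanish, so $\nabla\ell=0$ by (b). This contradicts maximality. Hence $B_1=\mathcal X_1$, and we enlarge the other sides in turn.

By Step 1 and (a), the tuple $(a_k',b_k')_k$ is determined by $\nabla\ell$ on any nonempty open set.

*Step 2. Part (ii).* Let $\ell$ be a nonconstant solution and let $\tilde\ell$ be any solution. By (b) and $d\ge3$, there are an index $k$ and a nonempty open set $U\subset\mathcal X^\circ$ on which $a_k'(x_k)\,b_k'(T_k(x))\ne0$.

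On $U$, both gradients lie in each plane $\Pi_j=\operatorname{span}(e_j,He_j)$. These planes cannot all coincide, since no plane contains $e_1$, $e_2$ and $e_3$. So the gradients are parallel, and (A.5) gives

$$
\frac{\tilde a_k'(x_k)}{a_k'(x_k)}=\frac{\tilde b_k'(y_k)}{b_k'(y_k)},\qquad y_k=T_k(x),\quad x\in U.
$$

The pair $(x_k,y_k)$ ranges over an open subset of the plane, so both sides locally equal a constant $c$. By Step 1, $\tilde\ell-c\ell$ is constant on $\mathcal X$. Thus $r\le1$.

*Step 3. Part (iii).* Let $\ell$ be nonconstant. For distinct $i,j,k,l$, coordinates $i$ and $k$ of (A.5) give

$$
b_j'\,(H_{ij},H_{kj})=(\partial_i\ell,\partial_k\ell)=b_l'\,(H_{il},H_{kl}).
$$

Where $\nabla\ell\ne0$, the coefficients $b_j'$ and $b_l'$ are not both zero, so $H_{ij}H_{kl}=H_{il}H_{kj}$. Such points are dense by Step 1, and (5.1) follows by continuity.

*Step 4. Part (i).* By Step 1, a local bound suffices. We recall the classical argument. Near a point with $H_{12}\ne0$, the functions $(u_1,\dots,u_4)=(x_1,T_1,x_2,T_2)$ have pairwise independent differentials, and

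$$
\sum_{i=1}^4h_i(u_i)=0,\qquad(h_1,\dots,h_4)=(a_1,b_1,-a_2,-b_2). \tag{A.6}
$$

Each $h_i$ is smooth. To see this for $h_1$, use coordinates $(u_1,z)$ and integrate (A.6) against a smooth bump function of $z$. In the term with index $i\ne1$, change the variable of integration from $z$ to $u_i$. Each resulting integral is smooth in $u_1$.

The $q$th derivative of (A.6) expresses $\sum_ih_i^{(q)}(du_i)^q$ linearly in the derivatives of the $h_i$ of orders $1,\dots,q-1$. For $q\le3$, the four forms $(du_i)^q$ span the $(q+1)$-dimensional space of binary forms of degree $q$. Taking $q=3$ determines every $h_i'''$ from the first and second derivatives. So $(h_i',h_i'')_{i\le4}$ solves a linear differential equation along every segment and is determined by its value at one point. There, $q=1$ leaves two free parameters and $q=2$ leaves one more. Thus $r\le3$. ∎

**Proof of Proposition 2.** For $d=2$ and $y=Hx$, direct expansion gives

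$$
H_{22}y_1^2-H_{11}\det(H)\,x_1^2=H_{11}y_2^2-H_{22}\det(H)\,x_2^2.
$$

This quadratic form in $x$ is nonzero because $H_{12}\ne0$. Under (5.2), both $\lambda_1$ and $\lambda_2$ equal $\theta_1x_1+\theta_2x_2$ plus $\theta_3$ times this form. So $r\ge3$, and Theorem 3(i) shows that there are no other solutions.

Let $d\ge3$ and let (5.1) hold; it is vacuous for $d=3$. By Theorem 3, it suffices to find $v\ne0$ that lies in every plane $\Pi_k$. Then $\ell(x)=v^\top x$ is a solution with linear $a_k$ and $b_k$. If the graph is a star with center $c$, take $v=e_c$.

Otherwise the graph is complete. This is clear for $d=3$. For $d\ge4$, a connected graph other than a star has two disjoint edges. By (5.1), the four endpoints of any two disjoint edges are pairwise linked. Take a maximal clique with at least four vertices. By the same observation, an outside vertex linked to one of its members would be linked to all of them. By connectedness, the clique is the whole graph.

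Now put $v_j=H_{1j}$ for $j\ne1$, and $v_1=H_{1j}H_{1k}/H_{jk}$. By (5.1), the last expression is the same for all distinct $j,k\ne1$. Then $v-He_1$ is a multiple of $e_1$, and $v-(v_1/H_{1k})He_k$ is a multiple of $e_k$ for each $k\ne1$. ∎

**Proof of Proposition 3.** By the Glivenko–Cantelli theorem and the strong law of large numbers, $\hat\pi_n$ converges weakly, almost surely, to the population distribution $\pi_0$ of ranks. The functions $s_m$, $m\in\Theta$, are uniformly Lipschitz and depend continuously on $m$, so $L$ is jointly continuous. Every limit point $\bar m$ of $\hat m$ therefore satisfies

$$
0\le L(\bar m;\pi_0)\le L(m^0;\pi_0)=0.
$$

Hence $s_{\bar m}$ supports the assignment in rank units.

In case (i), Theorem 2 gives $\bar m_k=\kappa m_k^0$ at matched pairs. In case (ii), $s_{\bar m}$ defines a regular rescaling, and Theorem 1(ii) gives $\bar m=\kappa m^0$ everywhere. The pair $(0,0)$ is matched, so $\kappa=1$. Compactness of $\Theta$ completes the proof. ∎

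## Appendix B. Examples

In each example, $P$ is uniform on $(0,1)^d$ and $Q$ is its image under $T$. The map $T$ is smooth and injective on the closed cube, has an invertible Jacobian, and maps the interior and each face into themselves. It is therefore a diffeomorphism of the closed cube, and Assumption 1 holds.

**Example 1 (endpoint conditions).** Let $\Gamma(t,l)=te^l/(1-t+te^l)$ and $U(t,l)=\int_0^t\Gamma(u,l)\,du$. Define

$$
w(x)=\max_{l\in\mathbb R}\Big\{\sum_kU(x_k,l)-\frac d2\,l^2\Big\}.
$$

Since $\Gamma_l=\Gamma(1-\Gamma)$, we have $|U_{ll}|\le1/4$. So the maximizer $\ell(x)$ is unique and analytic. Then $T_k(x)=\Gamma(x_k,\ell(x))$ and

$$
H=\operatorname{diag}\big(\Gamma_t(x_k,\ell)\big)+\frac{vv^\top}{d-\sum_kU_{ll}(x_k,\ell)},\qquad v_k=T_k(1-T_k).
$$

This matrix is positive definite, and all skills are linked at every interior point. For every $k$, we have $\operatorname{logit}T_k(x)-\operatorname{logit}x_k=\ell(x)$. By Proposition 1, the rescaling

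$$
f_k'(t)=\Big(\frac{1-t}{t}\Big)^{\theta},\qquad g_k'(t)=\Big(\frac{t}{1-t}\Big)^{\theta}
$$

preserves the assignment for every $\theta$. For $|\theta|<1$, the rescaled skills are still bounded. The example also attains $r=1$ in every dimension $d\ge3$.

**Example 2 (Theorem 2 fails for two skills).** Take Example 1 with $d=2$. Since $H_{12}>0$, each map $x\mapsto(x_k,T_k(x))$ is a diffeomorphism onto an open set. Any $\phi\in C_c^\infty(\mathcal X)$ can therefore be written as $\phi_k(x_k,T_k(x))$ for both $k$, with $\phi_k$ smooth and compactly supported. Put

$$
S_k=\int_0^{x_k}\!\int_0^{y_k}\phi_k,\qquad\tilde s=x^\top y+\varepsilon(S_1+S_2).
$$

The field with coordinates $(\partial S_k/\partial x_k)(x_k,T_k(x))$ has both cross derivatives equal to $\phi H_{12}$, so it is a gradient $\nabla\psi$. For small $\varepsilon$, the function $z\mapsto w(z)+\varepsilon\psi(z)-\tilde s(z,T(x))$ is convex for every $x$ and stationary at $z=x$. Hence $\tilde s$ supports $T$, with complementarities $1+\varepsilon\phi$ along the assignment.

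**Example 3 (the scope of Theorem 2).** Let $s$ be any smooth additive technology on the unit cubes with all $m_k>0$. Put

$$
w(x)=\sum_k\int_0^{x_k}\frac{\partial s_k}{\partial x_k}(t,t)\,dt+\varepsilon\prod_k\cos\pi x_k,
$$

and define $T$ by $\nabla_xs(x,T(x))=\nabla w(x)$. For small $\varepsilon>0$, the map $T$ is well defined, preserves each face, and is within $O(\varepsilon)$ of the identity in $C^1$. All skills are linked on a dense set. For $h=z-x$, the left side of (2.2) minus its right side equals

$$
\int_0^1\sum_k\bar m_k(t)\,h_k\big(T_k(x+th)-T_k(x)\big)\,dt,
$$

where each $\bar m_k(t)$ is an average of values of $m_k$. The last factor is $th_k+O(\varepsilon t|h|)$, so the integral is nonnegative for small $\varepsilon$. Thus $s$ supports $T$.

**Example 4 (between-task complementarities).** Let $d=2$ and $w(x)=|x|^2/2+\varepsilon\cos\pi x_1\cos\pi x_2$, with small $\varepsilon>0$. Then $H_{12}>0$ in the interior, so the condition in Theorem 1(ii) holds. Since $H_{11}=H_{22}$, the matrix $H$ commutes with

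$$
A_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}.
$$

For $|c|<1$, the product $A_cH$ is symmetric and positive definite. So $A_cT$ is a convex gradient, and every surplus $x^\top A_cy$ supports $T$.
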